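# Risk-Sensitive Optimal Feedback under Control-Dependent Noise: Exact Breakdown Point and Convergence of Value Iteration

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Risk aversion and control-dependent noise are two basic ingredients of models of biological motor control, but Riccati theory treats them one at a time. This paper studies the risk-averse exponential quadratic cost for a fully observed, continuous-time linear system with control-dependent noise. The weights are positive definite, and additive noise excites every non-decaying mode. We derive an exact variational formula for the breakdown point, the level of risk aversion above which every causal controller has infinite cost. Under an algebraic masking condition, which holds when each noise source is driven by one scalar command, this point equals the classical one for the plant with its noisy inputs deleted, however weak the noise. The condition is necessary for this equality to hold for all plants with the given actuators. Below the breakdown point, with or without masking, exact value iteration converges and a stationary optimal feedback exists. In the arm-reaching model of Cui, Pang and Jiang, every controller has infinite long-run cost at every positive level of risk aversion. If noise-free stiffness is added to that model, finite cost requires the stiffness to reach an explicit, direction-dependent bound.**

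## I. INTRODUCTION

The variability of a muscle force grows with the command that produces it. This control-dependent noise underlies the optimal control account of human movement [1], [2]. Experiments also show that subjects respond to the variability of the movement cost as well as to its mean [3]. Each feature alone leads to a Riccati equation. The risk-neutral problem with control-dependent noise was solved in [4]. The exponential quadratic problem with additive noise was solved in [5], and its cost is finite up to a breakdown value of the risk parameter [6].

Cui, Pang and Jiang [7] put both features into one model of motor learning. Their data come from a system with control-dependent noise, but the controller to be learned is defined as optimal for the system with that noise removed. This leaves open the problem that a risk-averse subject actually faces. When is the cost of the full system finite? Is there an optimal feedback? Does value iteration converge?

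Earlier work addresses neighbouring problems. Stochastic $\mathscr H_\infty$ control [8] is risk-neutral toward the multiplicative noise. The maximum principle of [9] gives optimality conditions with a controlled diffusion coefficient. Other risk criteria are used for multiplicative noise in [10], [11], and input noise of prescribed covariance is studied in [12]. The results on ergodic risk-sensitive diffusions and relative value iteration in [13]–[15] concern control of the drift. The closest antecedent of our breakdown phenomenon is the scalar theory of [16], where the worst-case control capacity vanishes if the random gain can take either sign. To our knowledge, none of these works answers the three questions.

In this paper, we answer them for fully observed linear systems in any dimension. We assume positive definite weights and additive noise that excites every non-decaying mode, and we cover every positive risk parameter except the critical one.

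- Theorem 1 identifies the breakdown point with the infimum of a Rayleigh quotient.
- Theorem 2 evaluates it under a masking condition: only exactly noise-free inputs count. It also shows that the condition cannot be weakened.
- Theorem 3 proves that, below the breakdown point, value iteration converges and a stationary feedback is optimal. The diffusion may be degenerate, and the controls are unbounded.

The proofs use convex duality in the manner of [17], the entropy representation of exponential functionals [18], [19], the IMS localization formula for Schrödinger operators [20], and the idea of asymptotic coupling [21].

Section II develops the theory, Section III applies it to arm reaching, and Section IV concludes.

*Notations:* $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|v|_R^2=v^TRv$. For $f:\mathbb R^n\to\mathbb R$, we put $\|f\|_*=\sup_x|f(x)|/(1+|x|^2)$ and write $f'(x;y)$ for the one-sided directional derivative. The set $\mathcal C$ consists of the convex $f$ that are bounded below and have $\|f\|_*<\infty$. The constant $c$ may change between lines and depends only on the system, the weights and the risk parameter.

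## II. RISK-SENSITIVE CONTROL WITH CONTROL-DEPENDENT NOISE

### A. Problem Formulation

As in [7], the state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ obey

$$dx_t=(Ax_t+Bu_t)\,dt+\sum_{k=1}^qC_ku_t\,dw_k+D\,d\zeta,\qquad x_0=x,\tag{1}$$

where $W=(w,\zeta)$ is a standard Brownian motion with augmented natural filtration $(\mathcal F_t)$. The running cost is $\ell(x,u)=x^TQx+u^TRu$. The following is assumed throughout.

**Assumption 1:** $Q\succ0$, $R\succ0$, $D\ne0$, and $(A,D)$ is stabilizable.

A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^T|u|^2dt<\infty$ for all $T$. Controls that violate the latter condition have infinite cost. For $\alpha>0$, define

$$\rho_\alpha(X)=\frac2\alpha\log\mathbb E\,e^{\alpha X/2},\qquad \mathscr J(x,u)=\limsup_{T\to\infty}\frac1T\rho_\alpha\Big(\int_0^T\ell\,dt\Big).$$

This class includes nonlinear, time-varying and history-dependent controls. Additional randomization cannot help: conditioning $(x_t,u_t)$ on $W$ preserves (1) and, by Jensen's inequality, does not increase the cost.

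For a terminal cost $f$, let

$$S_t^\alpha f(x)=\inf_u\rho_\alpha(X^u),\qquad X^u=\int_0^t\ell(x_s,u_s)\,ds+f(x_t).$$

We omit the superscript $\alpha$ when it is clear. *Value iteration* is the family $V_T=S_T0$. When all $C_k$ vanish, it reduces to the differential Riccati equation of [7].

Let $\mathcal Z$ be the convex set of probability densities $Z=z(W_{t_1},\dots,W_{t_j})$, with $t_i\le t$, where $z$ is Lipschitz, bounded, and bounded away from zero. Their Girsanov drifts are bounded, by the Clark–Ocone formula.

**Lemma 1:** Let $f\in\mathcal C$.

(a) $S_tf$ is convex. Where it is finite, it is attained by a unique control on $[0,t]$.

(b) We have
$$S_t^\alpha f(x)=\sup_{Z\in\mathcal Z}\min_uF(u,Z),\qquad F(u,Z)=\mathbb E[ZX^u]-\tfrac2\alpha\mathbb E[Z\log Z].$$
In particular, $S^\alpha_tf(x)$ is nondecreasing in $\alpha$ and convex in $1/\alpha$.

(c) If $S_sf\in\mathcal C$, then $S_{t+s}f=S_tS_sf$. Where this is finite, the optimal control attains $S_t(S_sf)(x)$ on $[0,t]$ and then continues as the optimal control for $S_sf(x_t)$.

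*Proof:* The map $(x,u)\mapsto\rho_\alpha(X^u)$ on $\mathbb R^n\times L^2$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. Since $R\succ0$, it is coercive in $u$ and strictly convex in $u$ on its domain. This proves (a).

The Gibbs variational principle gives $\rho_\alpha(X^u)=\sup_{\mathcal Z}F(u,Z)$. Indeed, one can truncate $X^u$ and approximate its Gibbs density boundedly by elements of $\mathcal Z$. This proves "$\ge$" in (b).

For the reverse inequality, let $a$ exceed the right side of (b). The sets $\{u:F(u,Z)\le a\}$ are weakly compact. If those for $Z_1,\dots,Z_j$ had empty intersection, separation in $\mathbb R^j$ would give convex weights $\lambda_i$ with $\sum_i\lambda_iF(u,Z_i)\ge a$ for all $u$. Concavity in $Z$ would then give $\min_uF(u,\sum_i\lambda_iZ_i)\ge a$, a contradiction. Hence all the sets have a common point, and $S_tf(x)\le a$.

For (c), conditioning on $\mathcal F_t$ gives $S_{t+s}f\ge S_tS_sf$. Since $S_sf$ is continuous, the map from an initial state to its optimal control has closed graph and is Borel. Appending this control at time $t$ gives equality. The last assertion follows from uniqueness. ■

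### B. The Breakdown Point

A *costate* on $[0,T]$ is a pair $(p,\theta)$ on any filtered probability space carrying a standard Brownian motion $(\bar w,\bar\zeta)$. The process $\theta$ is bounded, progressive and $\mathbb R^q$-valued. The process $p$ is adapted and satisfies

$$dp=-(A^Tp+Q\xi)\,dt+\sum_k\eta_k\,d\bar w_k+\Gamma\,d\bar\zeta,\qquad p_T=0,\tag{2}$$

where $p_0$ and the progressive processes $\xi,\eta,\Gamma$ are square integrable. Put

$$v=-R^{-1}\Big(B^Tp+\sum_kC_k^T(\eta_k+\theta_kp)\Big).\tag{3}$$

Define

$$\alpha_T=\inf_{(p,\theta)}\frac{\mathbb E\int_0^T\ell(\xi,v)\,dt}{\mathbb E\int_0^T|D^Tp|^2dt},\qquad \alpha^*=\inf_{T>0}\alpha_T,\tag{4}$$

where the denominator is required to be nonzero. Extending costates by zero shows that $\alpha_T$ is nonincreasing in $T$.

**Theorem 1:** If $0<\alpha<\alpha_T$, then $V_T$ is finite everywhere. If $\alpha>\alpha_T$, then $V_T\equiv+\infty$. Moreover:

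(i) If $\alpha>\alpha^*$, then $\mathscr J(x,u)=+\infty$ for every $x$ and every admissible $u$.

(ii) If $0<\alpha<\alpha^*$, then $V_T(x)\le c(T+|x|^2)$ for all $T$ and $x$.

*Remark 1:* The process $\theta$ is a drift of the motor noise $w$. It changes the input matrix to $B+\sum_k\theta_kC_k$ at an entropy price that does not depend on the size of the state. That price is negligible for large states, which is why $\theta$ carries no penalty in (4).

The proof needs two lemmas. For a costate, set

$$\mathcal E(p,\theta)=\mathbb E\int_0^T\big(\ell(\xi,v)-\alpha|D^Tp|^2\big)dt,$$

$$\Phi_x(p,\theta)=2\,\mathbb E\,p_0^Tx+\mathbb E\int_0^T\Big(2\operatorname{Tr}(D^T\Gamma)-\frac{|\theta|^2}\alpha\Big)dt-\mathcal E(p,\theta).$$

**Lemma 2:** $V_T(x)=\sup_{(p,\theta)}\Phi_x(p,\theta)$.

*Proof:* Fix a costate and a square-integrable progressive process $d$. Put $w=\bar w+\int\theta\,dt$ and $\zeta=\bar\zeta+\int d\,dt$. If $(x_t,u_t)$ solves (1) with these noises and $u$ is square integrable, Itô's formula for $p_t^Tx_t$ yields

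$$\mathbb E\int_0^T(\xi^TQx_t+v^TRu_t)\,dt=\mathbb E\,p_0^Tx+\mathbb E\int_0^T\big(p^TDd+\operatorname{Tr}(D^T\Gamma)\big)dt.\tag{5}$$

The stochastic integrals have zero mean because $\sup_t|p_t|$ and $\sup_t|x_t|$ lie in $L^2$. Boundedness of $\theta$ is used here.

*Lower bound.* Take $d=\alpha D^Tp$. The law of $(w,\zeta)$ has entropy at most $\frac12\mathbb E\int_0^T(|\theta|^2+|d|^2)dt$ relative to Wiener measure [19]. In particular, it is absolutely continuous. Thus an admissible control and its state, viewed as functionals of the noise, can be evaluated along $(w,\zeta)$ and still satisfy (1).

If the control has finite risk-sensitive cost $r$ on $[0,T]$, the Gibbs inequality gives

$$r\ge\mathbb E\int_0^T\Big(\ell(x_t,u_t)-\frac{|\theta|^2+|d|^2}\alpha\Big)dt.$$

So $u$ is square integrable on the new space. Insert $\ell(x_t,u_t)\ge2(\xi^TQx_t+v^TRu_t)-\ell(\xi,v)$ and use (5). The result is $r\ge\Phi_x(p,\theta)$.

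*Upper bound.* Fix $Z\in\mathcal Z$ with Girsanov drift $(\theta,d)$, and work under the measure with density $Z$. Let $(x_t,u_t)$ minimize $F(\cdot,Z)$ with $f=0$, and put

$$p_t=\mathbb E\Big[\int_t^Te^{A^T(s-t)}Qx_s\,ds\,\Big|\,\mathcal F_t\Big].$$

By martingale representation, $(p,\theta)$ is a costate with $\xi_t=x_t$. For another pair $(\tilde x,\tilde u)$ starting at $x$, subtracting the two identities (5) gives

$$\mathbb E\int_0^T\big(x_t^TQ(\tilde x_t-x_t)+v^TR(\tilde u_t-u_t)\big)dt=0.$$

First-order optimality gives the same equation with $u$ in place of $v$. Hence $v=u$, and both sides of (5) equal $\mathbb E\int_0^T\ell(\xi,v)\,dt$. Since the entropy of $Z$ is $\frac12\mathbb E\int_0^T(|\theta|^2+|d|^2)dt$, we obtain

$$F(u,Z)=\Phi_x(p,\theta)-\frac1\alpha\mathbb E\int_0^T|d-\alpha D^Tp|^2dt\le\Phi_x(p,\theta).$$

Lemma 1(b) completes the proof. ■

**Lemma 3:** Let $0<\alpha<\bar\alpha$. There is $\delta>0$ such that, for every $T$ with $\alpha_T\ge\bar\alpha$ and every costate on $[0,T]$,

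$$\mathcal E(p,\theta)\ge\delta\,\mathbb E\Big[|p_0|^2+\int_0^T(|p|^2+|\Gamma|^2)\,dt\Big].\tag{6}$$

*Proof:* Choose $L$ with $A+DL$ Hurwitz, and $H\succ0$ with $(A+DL)H+H(A+DL)^T=-I$. Apply Itô's formula to $p^THp$ and drop the nonnegative terms in $\eta$. This gives

$$\mathbb E\Big[p_0^THp_0+\int_0^T\big(|p|^2+\operatorname{Tr}(\Gamma^TH\Gamma)\big)dt\Big]\le2\,\mathbb E\int_0^Tp^TH(Q\xi-L^TD^Tp)\,dt.$$

By Young's inequality, the expectation on the right of (6) is at most $c\,\mathbb E\int_0^T(|\xi|^2+|D^Tp|^2)dt$. By (4), this is at most $c(1+1/\bar\alpha)\mathbb E\int_0^T\ell(\xi,v)dt$. Finally, (4) gives $\mathcal E\ge(1-\alpha/\bar\alpha)\mathbb E\int_0^T\ell(\xi,v)dt$. ■

*Proof of Theorem 1:* If $\alpha<\alpha_T$, Lemmas 2 and 3 and completion of squares give $V_T(x)\le(|x|^2+T|D|^2)/\delta$. When $\alpha<\alpha^*$, the same $\delta$ works for all $T$.

If $\alpha>\alpha_T$, some costate has $\mathcal E(p,\theta)<0$. Then $\Phi_x(sp,\theta)$ is a quadratic polynomial in $s$ with positive leading coefficient, so $V_T(x)=+\infty$. Assertion (i) follows because $\ell\ge0$. ■

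### C. Masked Inputs

Let $U_0=\bigcap_k\ker C_k$ be the space of noise-free inputs, and let the columns of $E_0$ form a basis of it. Define

$$K_0=E_0(E_0^TRE_0)^{-1}E_0^TB^T,\qquad G=BK_0=K_0^TRK_0,$$

with $K_0=0$ if $U_0=\{0\}$. Restricting the input to $U_0$ gives Jacobson's problem [5], whose Riccati equation is

$$\frac{dP}{ds}=A^TP+PA+Q-P(G-\alpha DD^T)P,\qquad P(0)=0.\tag{7}$$

Let $\alpha_T^\circ$ be the supremum of the $\alpha$ for which (7) has a solution on $[0,T]$, and let $\alpha^\circ=\inf_T\alpha_T^\circ$.

**Definition 1:** The noisy inputs are *masked* if

$$(B^T-RK_0)p\in\operatorname{span}\{C_1^Tp,\dots,C_q^Tp\}\quad\text{for almost every }p\in\mathbb R^n.\tag{8}$$

*Remark 2:* The left side of (8) lies in $U_0^\perp$. So (8) holds if the vectors $C_k^Tp$ span $U_0^\perp$ for one $p$, since they then do so for almost every $p$. This covers generic noise matrices when $q\ge m$. It also covers every system with $\operatorname{rank}C_k\le1$ for all $k$, including all single-input systems and all systems with a separate noise source for each command. Condition (8) is unchanged if the $C_k$ are multiplied by nonzero scalars.

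**Theorem 2:** (i) If the noisy inputs are masked, then $\alpha_T=\alpha_T^\circ$ for all $T$, and $\alpha^*=\alpha^\circ$.

(ii) If they are not masked, then for the same $B$, $C_k$ and $R$ there are $A$, $Q$ and $D$ satisfying Assumption 1 with $\alpha^*>\alpha^\circ$.

*Proof:* By (3), $v+K_0p$ is $R$-orthogonal to $U_0$. Hence

$$|v|_R^2=p^TGp+\Big|(B^T-RK_0)p+\sum_kC_k^T(\eta_k+\theta_kp)\Big|_{R^{-1}}^2.\tag{9}$$

(i) Suppose that (7) is solvable on $[0,T]$. The control $u_t=-K_0P(T-t)x_t$ lies in $U_0$ and produces no control-dependent noise. By Itô's formula, the exponential of

$$\frac\alpha2\Big(\int_0^t\ell\,ds+x_t^TP(T-t)x_t+\int_0^{T-t}\operatorname{Tr}(D^TP(s)D)\,ds\Big)$$

is a positive local martingale, hence a supermartingale. Therefore

$$V_T(x)\le x^TP(T)x+\int_0^T\operatorname{Tr}(D^TP(s)D)\,ds.\tag{10}$$

Theorem 1 gives $\alpha\le\alpha_T$. Thus $\alpha_T^\circ\le\alpha_T$.

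For the reverse inequality, we first show that every deterministic $C^1$ path $p$ with $p_T=0$ is the $C^1$ limit of deterministic costates $(p^j,\theta^j)$ with

$$\int_0^T|v^j|_R^2\,dt\longrightarrow\int_0^Tp^TGp\,dt.\tag{11}$$

By Fubini's theorem, for almost every $y\in\mathbb R^n$ the point $p_t+(T-t)y$ satisfies the inclusion in (8) for almost every $t$. For such a path, $\eta=0$, and we let $\theta_t$ be the vector of least norm that makes the last term of (9) vanish. Replace $\theta_t$ by zero where $|\theta_t|>N$. By dominated convergence, the integral of that term tends to zero as $N\to\infty$. Taking $y\to0$ proves (11).

Now consider the Hamiltonian system

$$\dot\xi=A\xi-(G-\alpha DD^T)p,\qquad\dot p=-A^Tp-Q\xi,\qquad p_T=0.\tag{12}$$

Differentiating $p^T\xi$ shows that its solutions satisfy

$$\int_0^T\big(\xi^TQ\xi+p^TGp-\alpha|D^Tp|^2\big)dt=p_0^T\xi_0.\tag{13}$$

Let $(\Xi,\Pi)$ be the matrix solution of (12) with $\Xi_T=I$. Then $P(T-t)=\Pi_t\Xi_t^{-1}$ for as long as $P$ exists.

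Suppose that the maximal interval of (7) is $[0,T)$. Then $\Xi_0$ is singular, so (12) has a nonzero solution with $\xi_0=0$. Its component $\xi$ is not identically zero. By (13) and (11), the quotient in (4) tends to $\alpha$ along the approximating costates, so $\alpha_T\le\alpha$. Since $\alpha_T$ is nonincreasing, the same bound holds whenever (7) escapes at or before $T$. Hence $\alpha_T\le\alpha_T^\circ$.

(ii) The matrix $[C_1^Tp,\dots,C_q^Tp]$ has its maximal rank on an open set of full measure. So the inclusion in (8) fails at some $\bar p\neq0$ in that set. Scale $\bar p$ so that $\bar p^T(I+G)\bar p=1$, and take

$$A=-I,\qquad Q=I,\qquad D=(I+G)\bar p.$$

The system with input matrix $K_0^TR$ and no control-dependent noise is trivially masked and has the same matrix $G$. For that system, the quotient (4) of $p_t=(1-e^{t-T})\bar p$ tends to $1$ as $T\to\infty$. Part (i) gives $\alpha^\circ\le1$.

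For the original system, Itô's formula for $|p|^2$ gives

$$\mathbb E\int_0^T|\xi|^2dt\ge\mathbb E\int_0^T(2p^T\xi-|p|^2)\,dt\ge\mathbb E\int_0^T(|p|^2+|\eta|^2)\,dt.$$

Hence $\alpha^*\ge a$, where $a$ is the infimum of $|p|^2+|\eta|^2+|v|_R^2$ over all vectors $p,\eta,\theta$ with $D^Tp=1$. On this hyperplane, $p^T(I+G)p$ has minimum $1$, attained only at $\bar p$. So $a\ge1$ by (9).

If $a=1$, a minimizing sequence would have $p\to\bar p$ and $\eta\to0$, and the last term of (9) would tend to zero. The projector onto $\operatorname{span}\{C_k^Tp\}$ is continuous at $\bar p$, because the rank is locally constant. The inclusion in (8) would then hold at $\bar p$, a contradiction. Thus $\alpha^*>1$. ■

**Corollary 1:** Suppose that the noisy inputs are masked and $U_0=\{0\}$. Then

$$\alpha^*=\begin{cases}\|Q^{1/2}(sI-A)^{-1}D\|_{\mathscr H_\infty}^{-2}&\text{if }A\text{ is Hurwitz},\\0&\text{otherwise.}\end{cases}\tag{14}$$

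*Proof:* Here $G=0$. Let $\gamma_T$ be the $L^2[0,T]$ gain from $d$ to $Q^{1/2}x$ for $\dot x=Ax+Dd$, $x_0=0$. The finite-horizon bounded real lemma [22] states that (7) is solvable on $[0,T]$ if and only if $\alpha\gamma_T^2<1$. If $A$ is Hurwitz, $\sup_T\gamma_T$ is the $\mathscr H_\infty$ norm. Otherwise it is infinite, because by Assumption 1 a non-decaying mode is both reachable and observable. ■

*Remark 3:* Without masking, a noisy input can give finite cost on an unstable plant. Take $n=m=2$, $q=1$, $A=aI$, $B=D=Q=R=I$, and let $C_1$ be $\sigma$ times rotation by a right angle. Under $u=-x/\sigma^2$,

$$d|x|^2=\big((2a-\sigma^{-2})|x|^2+2\big)dt+2x^Td\zeta.$$

If $2a\sigma^2<1$, this is the squared norm of a stable Ornstein–Uhlenbeck process in law, so $\alpha^*>0$. The controller succeeds by keeping its own noise tangent to the level sets of the cost.

### D. Value Iteration and Optimal Feedback

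Throughout this subsection, $0<\alpha<\alpha^*$. Masking is assumed only in part (iv) below.

**Theorem 3:** There are $\Lambda\ge0$ and a nonnegative $V\in\mathcal C$ with the following properties.

(i) $\Lambda T-c\le V_T(0)\le\Lambda T$ for all $T$.

(ii) $\|V_T-V_T(0)-V\|_*\to0$ as $T\to\infty$, and $S_tV=V+\Lambda t$ for all $t\ge0$.

(iii) $\min_u\mathscr J(x,u)=\Lambda$ for every $x$. There is a Borel map $\kappa:\mathbb R^n\to\mathbb R^m$ such that, from every initial state, the minimum is attained by an admissible control with $u_t=\kappa(x_t)$ almost everywhere.

(iv) If the noisy inputs are masked, the solution of (7) has a limit $P^\circ$, and $V(x)=x^TP^\circ x+o(|x|^2)$ as $|x|\to\infty$.

We first show that the value is almost additive in the horizon.

**Lemma 4:** There is $\gamma>0$ such that, for all $T,T'\ge0$,

$$0\le V_{T+T'}(x)-V_T(x)-V_{T'}(0)\le c+ce^{-2\gamma T}|x|^2.\tag{15}$$

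*Proof:* The symmetry $(x,u,\zeta)\mapsto(-x,-u,-\zeta)$ shows that $V_{T'}$ is even. It is convex, so its minimum is at $0$. Lemma 1(c) gives the first inequality.

For the second, take a costate on $[0,T+T']$ and set

$$\psi(t)=\tanh(\gamma|t-T|),\qquad\chi(t)=\operatorname{sech}(\gamma(t-T)).$$

These functions satisfy $\psi^2+\chi^2=1$, $\dot\psi^2+\dot\chi^2=\gamma^2\chi^2$ and $0\le1-\psi\le\chi^2$. The pair $(\psi p,\theta)$ is a costate in which $\xi$ becomes $\psi\xi-\dot\psi Q^{-1}p$, while $\eta,\Gamma,v$ are multiplied by $\psi$. The same holds for $\chi$. The cross terms cancel in the sum, so

$$\mathcal E(p,\theta)=\mathcal E(\psi p,\theta)+\mathcal E(\chi p,\theta)-\gamma^2\,\mathbb E\int_0^{T+T'}\chi^2p^TQ^{-1}p\,dt.$$

Apply (6) to $\chi p$, and choose $\gamma$ with $\gamma^2Q^{-1}\preceq\delta I$. Then

$$\begin{aligned}\Phi_x(p,\theta)-\Phi_x(\psi p,\theta)&\le\chi(0)^2\,\mathbb E\big(2|p_0||x|-\delta|p_0|^2\big)+\mathbb E\int_0^{T+T'}\chi^2\big(2|D||\Gamma|-\delta|\Gamma|^2\big)dt\\&\le\frac4\delta e^{-2\gamma T}|x|^2+\frac{2|D|^2}{\gamma\delta}.\end{aligned}$$

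Since $\psi p$ vanishes at $T$, it splits into a costate on $[0,T]$ and a costate of length $T'$ starting at zero. Lemma 2 gives $\Phi_x(\psi p,\theta)\le V_T(x)+V_{T'}(0)$. Taking the supremum over $(p,\theta)$ proves (15). ■

By (15), $V_T(0)$ is superadditive and $V_T(0)+c$ is subadditive. Fekete's lemma gives Theorem 3(i), with $\Lambda=\lim V_T(0)/T$. Put $f_T=V_T-\Lambda T$. Then

$$-c\le f_{T+T'}(x)-f_T(x)\le c+ce^{-2\gamma T}|x|^2.\tag{16}$$

Let $\mathcal G$ be the set of locally uniform limit points of $f_T$ as $T\to\infty$. An *orbit* is a family $(g_t)_{t\in\mathbb R}$ in $\mathcal G$ such that $S_sg_t=g_{t+s}+\Lambda s$ for all $t$ and all $s\ge0$. Fix $\lambda>1$ with $\lambda^2\alpha<\alpha^*$.

**Lemma 5:** (a) Every sequence $f_{T_j}$ with $T_j\to\infty$ has a subsequence converging in $\|\cdot\|_*$, and $\mathcal G$ is compact in this norm. There is $c_0>0$ such that, for $g,h\in\mathcal G$,

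$$c_0|x|^2-c\le g(x)\le c(1+|x|^2),\qquad|g(x)-h(x)|\le c.$$

(b) For $g\in\mathcal G$, $S_t^{\lambda\alpha}g(x)\le c(1+t+|x|^2)$.

(c) Every $g\in\mathcal G$ equals $g_0$ for some orbit. Every sequence of orbits has a subsequence converging in $\|\cdot\|_*$, at each time, to an orbit.

*Proof:* By (16) with $T=0$, the convex functions $f_{T'}$ are locally uniformly bounded. So locally uniformly convergent subsequences exist. Inequality (16) remains true with any $g\in\mathcal G$ in place of $f_{T+T'}$. It controls large $|x|$ and upgrades the convergence to $\|\cdot\|_*$. Compactness of $\mathcal G$ and both upper bounds follow.

Testing Lemma 2 with $p_t=\varepsilon(1-t)x$, $\theta=0$ and small $\varepsilon$ gives $V_1(x)\ge c_0|x|^2$. Then (16) gives the lower bound in (a).

For $T\ge1$, we have $V_T\ge c_0|x|^2$. By (16), there is therefore a fixed $T$ such that $g\le\lambda V_T+c$ for all $g\in\mathcal G$. Using $\ell\ge0$ and $\rho_a(\lambda X)=\lambda\rho_{\lambda a}(X)$, we get

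$$S_t^{\lambda\alpha}g\le c+\lambda S_t^{\lambda^2\alpha}V_T\le c+\lambda S_{t+T}^{\lambda^2\alpha}0.$$

Theorem 1(ii) gives (b).

For (c), suppose that $f^j\in\mathcal C$ and $\|f^j-g\|_*\to0$, with $g\in\mathcal G$. After adding the same large constant to all these functions, (a) gives $(1-\varepsilon_j)g\le f^j\le(1+\varepsilon_j)g$ with $\varepsilon_j\to0$. Hence

$$(1-\varepsilon_j)S_t^{(1-\varepsilon_j)\alpha}g\le S_tf^j\le(1+\varepsilon_j)S_t^{(1+\varepsilon_j)\alpha}g.$$

The function $S_t^ag(x)$ is convex in $1/a$ and finite for $a\le\lambda\alpha$, so it is continuous at $a=\alpha$. Thus $S_tf^j\to S_tg$ pointwise.

Now take either the families $(f_{T_j+t})_t$ with $f_{T_j}\to g$, or a sequence of orbits. A diagonal subsequence converges at every negative integer time. The continuity just proved and (a) extend the convergence to all times and show that the limit is an orbit. ■

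Fix an orbit $g$ and a starting point $(\tau,x)$. By Lemma 1(c), the optimal controls for $S_sg_{\tau-s}(x)$, $s>0$, are restrictions of one admissible control. Call the resulting $(x_s,u_s)$ the *optimal pair*, and put

$$X_s=\int_0^s\ell(x_r,u_r)\,dr+g_{\tau-s}(x_s).$$

Again by Lemma 1(c), $\exp\{\frac\alpha2(X_s-\Lambda s-g_\tau(x))\}$ is a positive martingale with mean one. It defines consistent measures $\mathbb P^*$, each equivalent to $\mathbb P$ on $\mathcal F_s$. We write $\mathbb E^*$ for their expectation.

**Lemma 6:** (a) Let $(\tilde x,\tilde u)$ be any admissible pair with deterministic initial state $\tilde x_0$, and define $\tilde X_s$ in the same way as $X_s$. Then

$$\mathbb E^*\int_0^s\ell(\tilde x_r-x_r,\tilde u_r-u_r)\,dr\le\rho_\alpha(\tilde X_s)-\Lambda s-g_\tau(x)-g_\tau'(x;\tilde x_0-x).\tag{17}$$

(b) There is $N>0$, independent of the orbit and starting point, such that

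$$\mathbb E^*|x_s|^2\le c\,(1+2^{-s/N}|x|^2).\tag{18}$$

*Proof:* We may assume $\rho_\alpha(\tilde X_s)<\infty$. Let $Y$ be the integral in (17). Fix $\varepsilon_0\in(0,1)$ and put $U=\tilde X_s-X_s-(1-\varepsilon_0)Y$. For $0<\varepsilon\le\varepsilon_0$, the convex combination of the two pairs with weights $1-\varepsilon$ and $\varepsilon$ solves (1). Its pathwise cost is at most $X_s+\varepsilon U$. Therefore

$$g_\tau(x+\varepsilon(\tilde x_0-x))-g_\tau(x)\le\frac2\alpha\log\mathbb E^*e^{\alpha\varepsilon U/2}\le\frac2\alpha\mathbb E^*\big(e^{\alpha\varepsilon U/2}-1\big).$$

Since $\mathbb E^*e^{\alpha U/2}<\infty$, we may divide by $\varepsilon$ and use monotone convergence as $\varepsilon\downarrow0$. Letting $\varepsilon_0\downarrow0$ afterwards gives

$$g_\tau'(x;\tilde x_0-x)+\mathbb E^*Y\le\mathbb E^*(\tilde X_s-X_s).\tag{19}$$

By Jensen's inequality, the right side is at most $\rho_\alpha(\tilde X_s)-\rho_\alpha(X_s)$. This proves (a).

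For (b), let $\tilde u$ be optimal for $S_s^{\lambda\alpha}g_{\tau-s}(x)$. Then (19) gives $\mathbb E^*(\tilde X_s-X_s)\ge0$. Using Jensen's inequality again,

$$(\lambda-1)\mathbb E^*X_s\le\mathbb E^*(\lambda\tilde X_s-X_s)\le\lambda\rho_{\lambda\alpha}(\tilde X_s)-\rho_\alpha(X_s)\le c(1+s+|x|^2).$$

Write $\mu(s)=\mathbb E^*|x_s|^2$. Restart this estimate at time $r$, using Lemma 1(c), and apply the lower bound of Lemma 5(a). For a fixed constant $\bar c$,

$$\int_r^s\mu(t)\,dt+\mu(s)\le\bar c\,(1+s-r+\mu(r)),\qquad r\le s.$$

Average the resulting bound on $\mu(r+N)$ over starting times in $[r,r+N]$. This yields

$$\mu(r+N)\le\bar c(1+N)+\frac{\bar c^2}N(1+N+\mu(r)).$$

With $N=2\bar c^2$, we get $\mu(r+N)\le c+\mu(r)/2$. Iteration proves (18). ■

**Lemma 7:** For any two orbits $g$ and $h$, the difference $\varphi_t(x)=h_t(x)-g_t(x)$ is constant in $(t,x)$.

*Proof:* By Lemma 5(a) and convexity, the $\varphi_t$ are uniformly bounded and equi-Lipschitz on balls. Let $M=\sup_{t,x}\varphi_t(x)$. Let $(x_s,\mathbb E^*)$ belong to $g$ started at $(\tau,x)$, and let $(\hat x_s,\hat{\mathbb E})$ belong to $h$ started at $(\tau,\hat x)$. Using each optimal control in the other problem gives

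$$e^{\alpha\varphi_\tau(x)/2}\le\mathbb E^*e^{\alpha\varphi_{\tau-s}(x_s)/2},\tag{20}$$

$$e^{-\alpha\varphi_\tau(\hat x)/2}\le\hat{\mathbb E}\,e^{-\alpha\varphi_{\tau-s}(\hat x_s)/2}.\tag{21}$$

*Step 1.* By (18), there is a fixed closed ball $\mathbb B$ such that, for each starting point, $\mathbb P^*(x_s\in\mathbb B)\ge1/2$ for all large $s$. For these $s$, (20) gives

$$e^{\alpha\varphi_\tau(x)/2}\le\tfrac12e^{\alpha M/2}+\tfrac12\exp\big(\tfrac\alpha2\max_{\mathbb B}\varphi_{\tau-s}\big).$$

Choosing $\varphi_\tau(x)$ close to $M$ shows that $\max_{\mathbb B}\varphi_t\to M$ as $t\to-\infty$.

*Step 2.* Let $t_j\to-\infty$. Along a subsequence, the shifted orbits $g_{t_j+\cdot}$ and $h_{t_j+\cdot}$ converge to orbits $\bar g$ and $\bar h$. Their difference $\bar\varphi$ satisfies $\bar\varphi\le M$, and $\bar\varphi_0(x)=M$ for some $x\in\mathbb B$.

In this step, take the optimal pair for $\bar g$ from $(0,x)$ and the optimal pair for $\bar h$ from an arbitrary $(0,\hat x)$. Inequality (20) forces $\bar\varphi_{-s}(x_s)=M$ almost surely for each $s$. This holds under all the measures involved, since they are equivalent on $\mathcal F_s$. So the first pair, charged with terminal cost $\bar h_{-s}$, has risk-sensitive cost $\bar g_0(x)+\Lambda s+M$.

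Use it as the competitor in (17) for $\bar h$. The resulting bound does not depend on $s$, and hence

$$\int_0^\infty\hat{\mathbb E}|x_s-\hat x_s|^2ds<\infty.$$

Choose $s_i$ along which the integrand tends to zero. By (18) and the equi-Lipschitz property, $\hat{\mathbb E}|\bar\varphi_{-s_i}(\hat x_{s_i})-M|\to0$. Now (21) gives $\bar\varphi_0(\hat x)\ge M$, so $\bar\varphi_0\equiv M$. Since $(t_j)$ was arbitrary, $\varphi_t\to M$ locally uniformly as $t\to-\infty$.

*Step 3.* Return to the original orbits and let $s\to\infty$ in (21). Step 2 and (18) give $\varphi_\tau(\hat x)\ge M$ for every $(\tau,\hat x)$. ■

*Proof of Theorem 3:* Part (i) was proved after Lemma 4.

(ii) Apply Lemma 7 to an orbit and its shift by $s$. Then $g_{t+s}-g_t$ is a constant independent of $t$. Its integer multiples are bounded by Lemma 5(a), so it is zero. Thus every $g\in\mathcal G$ satisfies $S_sg=g+\Lambda s$.

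By Lemma 7, any two members of $\mathcal G$ differ by a constant. So $V=g-g(0)$ does not depend on $g$, and Lemma 5(a) gives the convergence. Since $V$ is even and convex, $V\ge0$.

(iii) Every control has $\mathscr J\ge\Lambda$, because $V_T(x)\ge\Lambda T-c$. Let $u^x$ be the optimal control of a constant orbit started at $x$. Along it,

$$\rho_\alpha\Big(\int_0^T\ell\,dt\Big)\le\rho_\alpha\Big(\int_0^T\ell\,dt+V(x_T)\Big)=V(x)+\Lambda T.$$

Hence $\mathscr J(x,u^x)=\Lambda$.

The functions $\kappa_j(x)=j\,\mathbb E\int_0^{1/j}u_s^x\,ds$ are Borel, and Lemma 1(c) gives

$$\kappa_j(x_t)=\mathbb E\Big[j\int_t^{t+1/j}u_s^x\,ds\,\Big|\,\mathcal F_t\Big].$$

For almost every $t$, the averages on the right converge almost surely to $u_t^x$ by Lebesgue's differentiation theorem. They have an integrable majorant by the Hardy–Littlewood maximal inequality. Thus $\kappa_j(x_t)\to u_t^x$ almost surely. Set $\kappa=\lim_j\kappa_j$ where the limit exists, and $\kappa=0$ elsewhere.

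(iv) The proof of Theorem 2 shows that (7) is solvable for all times, since escape at $T$ would give $\alpha_T\le\alpha$. Take the solution of (12) with $\xi_0=x$, so that $p_0=P(T)x$. By (11) and (13), its approximating costates satisfy

$$2x^Tp_0^j-\mathcal E(p^j,\theta^j)\to x^TP(T)x.$$

Use $V_T(sx)\ge\Phi_{sx}(sp^j,\theta^j)$, divide by $s^2$, and let first $s$ and then $j$ tend to infinity. Together with (10), this gives $V_T(sx)/s^2\to x^TP(T)x$. By (16),

$$\limsup_{s\to\infty}\big|V(sx)/s^2-x^TP(T)x\big|\le ce^{-2\gamma T}|x|^2.$$

So $P(T)$ is Cauchy, and $V(sx)/s^2\to x^TP^\circ x$. Convexity makes this convergence uniform on the unit sphere. ■

## III. APPLICATION TO ARM REACHING

### A. Model of the Arm

In the model of [7], the hand position $z$, velocity $\nu$ and actuator state $a$, all in $\mathbb R^2$, satisfy

$$\begin{aligned}dz&=\nu\,dt,\\ m_h\,d\nu&=(a-b\nu+f)\,dt+d_1\,d\zeta_1,\\ \tau_a\,da&=(u-a)\,dt+\begin{bmatrix}c_1\\c_2\end{bmatrix}u_x\,dw_1+\begin{bmatrix}c_2\\c_1\end{bmatrix}u_y\,dw_2+d_2\,d\zeta_2.\end{aligned}\tag{22}$$

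The constants $m_h,b,\tau_a,c_1,c_2,d_1,d_2$ are positive. We take the force to be

$$f=\big[(\beta-k_x)z_x,\ -k_yz_y\big]^T.$$

Here $\beta\ge0$ is the strength of the divergent field. The parameters $k_x,k_y\ge0$ represent a mechanical stiffness that acts without adding noise. The null and divergent fields of [7] correspond to $k_x=k_y=0$.

### B. Finite Cost in a Divergent Force Field

Order the state as $(z,\nu,a)$, and put $q_x=1/(Q^{-1})_{11}$ and $q_y=1/(Q^{-1})_{22}$.

**Corollary 2:** Let $\alpha>0$, $Q\succ0$ and $R\succ0$. If some admissible control for (22) has finite cost $\mathscr J$, then

$$k_x\ge\beta+\sqrt{\alpha q_x(d_1^2+d_2^2)},\qquad k_y\ge\sqrt{\alpha q_y(d_1^2+d_2^2)}.\tag{23}$$

In particular, when $k_x=k_y=0$, every admissible control has infinite cost in both fields. Conversely, if $k_x>\beta$, $k_y>0$ and $\alpha$ is below the value in (14), all conclusions of Theorem 3 hold.

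*Proof:* The additive noise acts directly on $\nu$ and $a$, so $(A,D)$ is controllable. The two control-dependent noise matrices have rank one and trivial common kernel. Thus Corollary 1 applies.

The matrix $A$ is Hurwitz exactly when $k_x>\beta$ and $k_y>0$. In that case, constant disturbances $\delta_1,\delta_2$ in the two $x$-channels produce the steady state

$$z_x=\frac{d_1\delta_1+d_2\delta_2}{k_x-\beta}.$$

Since $x^TQx\ge q_xz_x^2$, the squared $\mathscr H_\infty$ norm in (14) is at least $q_x(d_1^2+d_2^2)/(k_x-\beta)^2$. Finite cost requires $\alpha\le\alpha^*$, which gives the first bound. The second is proved in the same way. The converse follows from Corollary 1 and Theorem 3. ■

*Remark 4:* Corollary 2 is consistent with the theorems of [7], which concern the gain for the system without control-dependent noise. It shows that no controller, including that gain, has finite risk-sensitive cost for the full model, however small $c_1$ and $c_2$ are.

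*Remark 5:* The bound (23) grows with $\beta$ only along the unstable direction. This agrees qualitatively with the selective stiffening observed in [23]; a numerical account of co-contraction by stochastic optimal control is given in [24]. Our bound is a statement about the model. It relies on Gaussian noise, a quadratic cost on an unbounded workspace, and noise-free stiffness.

## IV. CONCLUSION

Under Assumption 1, we have determined the breakdown point of risk-averse linear-quadratic control with control-dependent noise. Below it, exact value iteration converges and a stationary feedback is optimal. For masked systems, the noisy inputs affect neither the breakdown point nor the leading term of the value function. The critical case $\alpha=\alpha^*$, risk-seeking costs, smoothness of the optimal feedback, and learning that feedback from finite data are not treated here.

## REFERENCES

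[1] C. M. Harris and D. M. Wolpert, "Signal-dependent noise determines motor planning," *Nature*, vol. 394, pp. 780–784, 1998.

[2] E. Todorov and M. I. Jordan, "Optimal feedback control as a theory of motor coordination," *Nature Neuroscience*, vol. 5, pp. 1226–1235, 2002.

[3] A. J. Nagengast, D. A. Braun, and D. M. Wolpert, "Risk-sensitive optimal feedback control accounts for sensorimotor behavior under uncertainty," *PLoS Comput. Biol.*, vol. 6, 2010.

[4] D. L. Kleinman, "Optimal stationary control of linear systems with control-dependent noise," *IEEE Trans. Autom. Control*, vol. 14, pp. 673–677, 1969.

[5] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, pp. 124–131, 1973.

[6] P. Whittle, *Risk-Sensitive Optimal Control*. Wiley, 1990.

[7] L. Cui, B. Pang, and Z. P. Jiang, "Reinforcement-learning-based risk-sensitive optimal feedback mechanisms of biological motor control," in *Proc. 62nd IEEE Conf. Decision and Control*, 2023.

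[8] D. Hinrichsen and A. J. Pritchard, "Stochastic $H^\infty$," *SIAM J. Control Optim.*, vol. 36, pp. 1504–1538, 1998.

[9] A. E. B. Lim and X. Y. Zhou, "A new risk-sensitive maximum principle," *IEEE Trans. Autom. Control*, vol. 50, pp. 958–966, 2005.

[10] Y. Ito, K. Fujimoto, Y. Tadokoro, and T. Yoshimura, "Risk-sensitive linear control for systems with stochastic parameters," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[11] D. Patel and M. P. Chapman, "Risk-aware control of systems with quasi-cone-bounded nonlinearities," arXiv:2606.08208, 2026.

[12] Y. Jang, "On the invariance of risk-sensitive LQR gain under input randomization," arXiv:2609.02363, 2026.

[13] A. Biswas and V. S. Borkar, "Ergodic risk-sensitive control—A survey," *Annual Reviews in Control*, vol. 55, pp. 118–141, 2023.

[14] S. R. Anugu and G. Pang, "Ergodic risk sensitive control of diffusions under a general structural hypothesis," arXiv:2511.01100, 2025.

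[15] S. R. Anugu and G. Pang, "Exponential rate of convergence of relative value iteration algorithms for ergodic controls of diffusions," arXiv:2606.31431, 2026.

[16] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[17] J.-M. Bismut, "Conjugate convex functions in optimal stochastic control," *J. Math. Anal. Appl.*, vol. 44, pp. 384–404, 1973.

[18] M. Boué and P. Dupuis, "A variational representation for certain functionals of Brownian motion," *Ann. Probab.*, vol. 26, pp. 1641–1659, 1998.

[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, pp. 885–899, 2013.

[20] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[21] M. Hairer, J. C. Mattingly, and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, vol. 149, pp. 223–259, 2011.

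[22] M. Green and D. J. N. Limebeer, *Linear Robust Control*. Prentice Hall, 1995.

[23] E. Burdet, R. Osu, D. W. Franklin, T. E. Milner, and M. Kawato, "The central nervous system stabilizes unstable dynamics by learning optimal impedance," *Nature*, vol. 414, pp. 446–449, 2001.

[24] T. Van Wouwe, L. H. Ting, and F. De Groote, "An approximate stochastic optimal control framework to simulate nonlinear neuro-musculoskeletal models in the presence of noise," *PLoS Comput. Biol.*, vol. 18, 2022.
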